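\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\define}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\SP}{\mathrm{SP}}
\newcommand{\avg}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Source Anonymity for Random Walk Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In random walk-based decentralized learning, a user can hide its identity by encrypting its update for a randomly drawn distant user. Egger, Lage, Bitar and Wachter-Zeh gave an entropy guarantee for this scheme on random regular graphs, for a receiver that knows the return time of the walk. We give a short proof of their main theorem that uses only the memorylessness of the geometric distribution, Bayes' rule and Jensen's inequality. The key observation is that the return time shifts the expected travel times of all candidate sources by nearly the same amount, and a common shift reveals nothing. The resulting bound has explicit constants and holds simultaneously for all admissible design parameters and return times. The proof also avoids an incorrect formula for a truncated mean on which the original argument relies.
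\end{abstract}

\section{Introduction}
Decentralized learning lets users train a common model without pooling their data and without a server. In random walk-based algorithms, e.g., \cite{Johansson2009,Ayache2021}, a single copy of the model travels along the edges of a communication graph and is updated by the users it visits. This is cheap in communication, but a user who sees the model twice may learn about the data of those who updated it in between.

One remedy is to add noise and account for the leakage through differential privacy \cite{Ayache2021,Cyffers2024}, which costs accuracy. Egger, Lage, Bitar and Wachter-Zeh \cite{Egger2025} proposed to hide the author of an update instead. The source encrypts the model for a random destination, whose uncertainty about the source is measured by an entropy, as is common in anonymous communication \cite{Serjantov2002}. Their main result \cite[Thm.~3]{Egger2025} bounds this entropy on random regular graphs (RRGs) when the destination remembers the previous visit of the walk.

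The proof in \cite{Egger2025}, the only one we are aware of, has five steps. It derives a closed form for a truncated mean, estimates a total variation distance, applies the entropy continuity bound of \cite{Zhang2007}, balances a design parameter between two extreme return times, and expands the result in two asymptotic regimes.

This paper replaces these steps by two elementary lemmas. The first is a form of the classical comparison of Shannon entropy with collision entropy \cite{Renyi1961}, also known as the bound $D\le\log(1+\chi^2)$ on relative entropy \cite{Gibbs2002}. The second locates the truncated mean, without computing it, near a quantity that does not depend on the source. The scheme, the model and the destination distribution are those of \cite{Egger2025}, but none of its lemmas is used. The complete proof occupies Appendices~\ref{app:entropy}--\ref{app:main}. Section~\ref{sec:closed}, which is not needed for that proof, shows that the first lemma also gives the guarantee when the closed form of \cite{Egger2025} is taken as a definition.

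\section{Model and Anonymity Notion}\label{sec:model}
The users are the $N$ nodes of an RRG of degree $c\ge3$. After its update, the source draws a distance $\ell$ from a distribution $p$ on $\{\ell_1,\dots,\ell_2\}$. It then picks the destination uniformly among the $A(\ell)$ nodes at that distance, where $A(\ell)$ is taken to be the same for all nodes. Neighbors are excluded, so $2\le\ell_1<\ell_2$, and $\ell_2$ is at most the diameter. We set
\[
 d\define\ell_2-\ell_1,\qquad c'\define\frac{c-2}{c-1},\qquad a\define\frac{c'}{N}<\frac1N .
\]
Logarithms are natural, and $\avg{f}$ denotes the average of $f_\ell$ over the $d+1$ distances.

\subsection{On Hitting and Return Times of RRGs}
As in \cite{Egger2025}, the approximate laws of Tishby, Biham and Katzav \cite{Tishby2022,Tishby2021} define the model, and all results are statements about this model. Let $T$ be the first hitting time of a node at distance $\ell$. With probability
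\[
 s_\ell\define(c-1)^{-\ell}+1/N,
\]
the walk follows the shortest path scenario $\SP$. In this case $T$ has a law that does not depend on $N$, with minimum $\ell$ and mean $c\ell/(c-2)$. Otherwise ($\lnot\SP$), $T$ is distributed as $\ell+X$, where $X$ is geometric:
\[
 \Pr(X>k)=e^{-ak},\qquad k=0,1,2,\dots
\]

The destination observes the time $\kappa'$ since the last visit of the walk and concludes that $T\le\kappa'$. It scores each candidate source on a window of half-width $\delta$ around an estimate $m_\ell(\kappa')$ of $\E[T\mid\ell,T\le\kappa']$. The three assumptions of \cite{Egger2025} are as follows.

\begin{assumption}\label{ass:window}
At every point $t$ of the window, $\Pr(T=t\mid\ell)$ is replaced by the expression $(1-s_\ell)(e^a-1)e^{-a(t-\ell)}$ for its $\lnot\SP$ part.
\end{assumption}

\begin{assumption}\label{ass:mean}
The estimate is $m_\ell(\kappa')=q_\ell(\kappa')\mu_\ell(\kappa')$, where
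\begin{align*}
 q_\ell(\kappa')&\define\Pr(\lnot\SP\mid\ell,T\le\kappa'),\\
 \mu_\ell(\kappa')&\define\E[T\mid\ell,\lnot\SP,T\le\kappa'].
\end{align*}
\end{assumption}

\begin{assumption}\label{ass:return}
The observed return time is at least $2\ell_1$, and $\Pr(\kappa'\ge t)=e^{-c'(t-2\ell_1)/(N-2)}$ for integers $t\ge2\ell_1$.
\end{assumption}

We call a value in $\{\ell_2+1,\ell_2+2,\dots\}\cup\{\infty\}$ \emph{admissible}. These are exactly the values for which every $\mu_\ell$ is defined. Since $T$ is an integer, real values may be rounded down.

\subsection{Source Anonymity on RRGs}
A candidate source at distance $\ell$ receives the score
\[
 \frac{p(\ell)}{A(\ell)}\sum_{u=-\delta}^{\delta}\Pr\big(T=m_\ell(\kappa')+u\mid\ell\big).
\]
By Assumption~\ref{ass:window}, every summand contains the factor $e^{-am_\ell(\kappa')}$ and is otherwise free of $\kappa'$. The score is therefore $p(\ell)K(\ell)e^{-am_\ell(\kappa')}$, with $K(\ell)>0$ independent of $\kappa'$.

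The scheme of \cite{Egger2025} fixes an admissible design parameter $\kappa$ and takes $p(\ell)\propto e^{am_\ell(\kappa)}/K(\ell)$, so that all scores agree when $\kappa'=\kappa$. For general $\kappa'$, the normalized scores are
\begin{equation}\label{eq:W}
 W_{\kappa,\kappa'}(\ell)\propto e^{a(m_\ell(\kappa)-m_\ell(\kappa'))},\qquad \ell_1\le\ell\le\ell_2 .
\end{equation}
This is the distribution called $W_{\delta,\kappa'}$ in \cite{Egger2025}. It is the same for every destination.

\begin{definition}
The scheme is $\alpha$-private on a set $\mathcal K$ of return times if $\Ent(W_{\kappa,\kappa'})\ge\alpha$ for all $\kappa'\in\mathcal K$.
\end{definition}

\section{Source Anonymity under Side Information}\label{sec:main}
We first note that small exponents in \eqref{eq:W} cost little entropy.

\begin{lemma}\label{lem:entropy}
Let $W(\ell)\propto e^{h_\ell}$ on $\{\ell_1,\dots,\ell_2\}$, with $|h_\ell|\le1/2$ for all $\ell$. Then $\Ent(W)\ge\log(d+1)-3\avg{h^2}$.
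\end{lemma}

The exponents in \eqref{eq:W} need not be small, but any part that is common to all $\ell$ cancels in the normalization. The next lemma identifies this part. Let $M(k)\define\E[X\mid X\le k]$.

\begin{lemma}\label{lem:mean}
For every admissible $\kappa$ and $\ell_1\le\ell\le\ell_2$,
\[
 -\ell-1-\frac{s_\ell}{a}\;\le\;m_\ell(\kappa)-M(\kappa)\;\le\;\ell .
\]
\end{lemma}

Neither end of this interval depends on $\kappa$, so the two lemmas give a uniform bound.

\begin{theorem}\label{thm:uniform}
Let $N\ge12\ell_2$. For all admissible $\kappa$ and $\kappa'$,
\[
 \Ent(W_{\kappa,\kappa'})\ge\log(d+1)-\frac{8(c-1)^{-2\ell_1}}{d+1}-\frac{54\,\ell_2^2}{N^2}.
\]
\end{theorem}

We now recall the guarantee of \cite[Thm.~3]{Egger2025}. For $\delta'>0$, it asserts that for some $\kappa$ the scheme is $\alpha(\rho)$-private on a set of probability at least $1-\delta'$, where
\[
 \alpha(\rho)\define(1-\rho)\log(d+1)+\rho\log\rho-\rho
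\]
and $\rho=O(R)$ with
\begin{equation}\label{eq:R}
 R\define\frac1d\,\frac{e^{(\ell_2+1)x}-e^{\ell_1x}}{e^x-1}-1,\qquad x\define\frac{a\varphi\varepsilon}{2}.
\end{equation}
Here $\varphi=q_{\ell_2}(\kappa')$, and $\varepsilon$ is specified as
\[
 \frac{\ell_2}{2}\,O\Big(\max\Big\{(1-\delta')e^{-(2\ell_1-\ell_2)a}-1,\;
 \tfrac{-2-\log(1-\delta')}{2\log(1-\delta')}\Big\}\Big).
\]
In \cite{Egger2025}, $\varepsilon$ bounds an absolute value and $\rho$ bounds a total variation distance, so $\varepsilon\ge0$ and $\rho$ is capped at one. At $x=0$, \eqref{eq:R} is read as a limit. We obtain the guarantee for every $\kappa$ and every $\varepsilon\ge0$, with implied constant one.

\begin{theorem}\label{thm:main}
Let $N\ge11\ell_2^{3/2}$ and $\delta'\ge\delta_0\define\Pr(\kappa'\le\ell_2)$. The set $\mathcal K\define\{\kappa':\kappa'>\ell_2\}$ has probability at least $1-\delta'$. For every admissible $\kappa$, every $\kappa'\in\mathcal K$ and every $\varepsilon\ge0$,
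\[
 \Ent(W_{\kappa,\kappa'})\ge\log(d+1)-\frac1d\ge\alpha\big(\min\{1,R\}\big).
\]
\end{theorem}

Taking for $\kappa$ the mean return time or $\infty$ also gives \cite[Cor.~1]{Egger2025}, without the doubling of $\varepsilon$ required there.

\begin{remark}
The two hypotheses do not restrict the original statement. For fixed $c\ge3$, an RRG has diameter $O(\log N)$ with probability tending to one \cite{Bollobas1982}. With $\ell_2=O(\log N)$, the condition on $N$ fails only for bounded $N$, where $\rho=1$ is $O(R)$ and $\alpha(1)=-1$ is a trivial bound. If $\delta'<\delta_0$, every set of probability at least $1-\delta'$ contains a value $\kappa'\le\ell_2$, for which $W_{\kappa,\kappa'}$ is undefined. Moreover, Assumption~\ref{ass:return} gives $\delta_0\le\ell_2/N$, and $\delta_0=0$ if $\ell_2<2\ell_1$.
\end{remark}

\begin{remark}
Assumption~\ref{ass:mean} can be dropped. The full mean $\E[T\mid\ell,T\le\kappa]$ exceeds $m_\ell(\kappa)$ by an amount between $0$ and $\E[T\mid\ell,\SP]\le3\ell$. This raises the upper end in Lemma~\ref{lem:mean} to $4\ell$ and changes only absolute constants in the theorems.
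\end{remark}

\section{On the Closed Form of the Truncated Mean}\label{sec:closed}
Summing the geometric series in \eqref{eq:R} gives
\begin{equation}\label{eq:split}
 R=\frac1d+R_0,\qquad R_0\define\frac1d\sum_{\ell=\ell_1}^{\ell_2}\big(e^{\ell x}-1\big)\ge0 .
\end{equation}
Theorem~\ref{thm:main} uses only the term $1/d$. The intermediate bound \cite[Thm.~1]{Egger2025} has the form of $R_0$ alone, so one may ask whether $1/d$ is needed. The answer depends on the mean used.

The argument in \cite{Egger2025} works with
\begin{equation}\label{eq:closed}
 \tilde m_\ell(\kappa)\define q_\ell\Big(\frac{\ell}{1-e^{-a(\kappa-\ell)}}+\frac1{1-e^{-a}}\Big)
\end{equation}
in place of $m_\ell(\kappa)$, and treats the weights $q_\ell\in[0,\varphi]$ as independent of $\kappa$. The bracket is the formula for $\mu_\ell(\kappa)$ in \cite[Prop.~1]{Egger2025}. That formula is incorrect: at $\kappa=\ell+1$ the conditional mean is $\ell+1$, whereas the bracket equals $(\ell+1)/(1-e^{-a})$. If \eqref{eq:closed} is nevertheless adopted as the destination's estimate, Lemma~\ref{lem:entropy} alone gives the guarantee without the term $1/d$. Let $\tilde W_{\kappa,\kappa'}$ be given by \eqref{eq:W} with $\tilde m_\ell$ in place of $m_\ell$.

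\begin{proposition}\label{prop:closed}
Let $t>\ell_2$, $\varepsilon=(e^{a(t-\ell_2)}-1)^{-1}$ and $B\define a\varphi\ell_2\varepsilon$. For all $\kappa,\kappa'\ge t$,
\[
 \Ent(\tilde W_{\kappa,\kappa'})\ge\alpha\big(\min\{1,8R_0\}\big).
\]
If $B\le1/2$, then also $\Ent(\tilde W_{\kappa,\kappa'})\ge\log(d+1)-3B^2$.
\end{proposition}

For $\delta_0\le\delta'<1$, take $t=2\ell_1+\lfloor-(N-2)\log(1-\delta')/c'\rfloor$. Then $t>\ell_2$ and $\Pr(\kappa'\ge t)\ge1-\delta'$ by Assumption~\ref{ass:return}. Up to rounding and $N-2$ in place of $N$, this is the threshold in the proof of \cite[Thm.~3]{Egger2025}, and our $\varepsilon$ is the quantity that is expanded there to reach the expression below \eqref{eq:R}. For fixed $\delta'$ and $\ell_2=O(\log N)$, it tends to $(1-\delta')/\delta'$, so the entropy loss is $O(\ell_2^2/N^2)$.

For the actual conditional mean, $R$ cannot be replaced by $R_0$, which tends to zero as $N$ grows with the other parameters fixed.

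\begin{proposition}\label{prop:floor}
Fix $c$, $\ell_1$, $\ell_2$ and $\delta'<1$, and let $N\to\infty$. For no choice of $\kappa=\kappa(N)$ is the scheme in \eqref{eq:W} $(\log(d+1)-o(1))$-private on sets of probability at least $1-\delta'$.
\end{proposition}

\section{Numerical Evaluation}
Consider the setting of \cite[Sec.~V]{Egger2025}: $N=300$, $c=4$, $\ell_1=2$ and $\ell_2=6$. The conditions on $N$ in both theorems hold, and $\delta_0=1-e^{-2/298}<0.007$. For every admissible design parameter, Theorem~\ref{thm:uniform} gives
\[
 \Ent(W_{\kappa,\kappa'})\ge\log5-\frac{8}{405}-0.0216>1.568
\]
with probability above $0.993$. The maximum possible entropy is $\log5\approx1.609$. For comparison, $\alpha(\min\{1,R\})$ is at most $\alpha(1/4)\approx0.61$.

\section{Conclusion}
We gave a short proof of the anonymity guarantee of \cite{Egger2025}. Apart from a shift common to all sources, the return time changes each log-score by at most $(c-1)^{-\ell}+3\ell/N$, and the entropy loss is at most three times the mean square of these changes. In particular, the design parameter needs no tuning for the guarantee to hold. Like the original result, ours concerns window scores under approximate hitting time laws. A guarantee for the exact posterior on a fixed graph is not addressed here.

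\appendix

\subsection{Proof of Lemma~\ref{lem:entropy}}\label{app:entropy}
\begin{proof}
Jensen's inequality, used twice, and $\log z\le z-1$ give
\begin{align*}
 \Ent(W)&\ge-\log\textstyle\sum_\ell W(\ell)^2\\
 &=\log(d+1)+2\log\avg{e^h}-\log\avg{e^{2h}}\\
 &\ge\log(d+1)-\avg{e^{2h}-1-2h}.
\end{align*}
For $|y|\le1$ we have $e^y-1-y\le(e-2)y^2\le\frac34y^2$. Apply this with $y=2h_\ell$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mean}}\label{app:mean}
\begin{proof}
Write $s=s_\ell$, $q=q_\ell(\kappa)$, $\mu=\mu_\ell(\kappa)$ and $k=\kappa-\ell$. Since $X$ is memoryless,
\[
 \mu=\ell+M(k)=\E[X\mid\ell<X\le\kappa].
\]
Discarding the smallest values of a random variable raises its mean, and discarding the largest lowers it. Hence
\begin{equation}\label{eq:sandwich}
 0\le\mu-M(\kappa)\le\ell .
\end{equation}

Let $F=\Pr(X\le k)$ and $G=\Pr(T\le\kappa\mid\ell,\SP)$. Both are at least $FG>0$, so Bayes' rule gives
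\[
 1-q=\frac{sG}{(1-s)F+sG}\le\frac sF .
\]
Furthermore, using $e^a\ge1+a$ in the last step,
\[
 M(k)\le\E[\min\{X,k\}]=\frac{F}{1-e^{-a}}\le F\Big(1+\frac1a\Big).
\]
The factor $F$ cancels in the product of these two bounds, so
\begin{equation}\label{eq:loss}
 0\le(1-q)\mu\le\ell+(1-q)M(k)\le\ell+1+\frac sa .
\end{equation}
Since $m_\ell(\kappa)=\mu-(1-q)\mu$, subtracting \eqref{eq:loss} from \eqref{eq:sandwich} gives the claim.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:uniform} and~\ref{thm:main}}\label{app:main}
\begin{proof}
By \eqref{eq:W}, $W_{\kappa,\kappa'}(\ell)\propto e^{h_\ell}$ with
\[
 h_\ell=a\big[m_\ell(\kappa)-M(\kappa)\big]-a\big[m_\ell(\kappa')-M(\kappa')\big].
\]
Both brackets lie in the interval of Lemma~\ref{lem:mean}. As $a<1/N$ and $2\le\ell\le N/12$,
\[
 |h_\ell|\le s_\ell+a(2\ell+1)\le(c-1)^{-\ell}+\frac{3\ell}{N}\le\frac12 .
\]
Thus $3h_\ell^2\le6(c-1)^{-2\ell}+54\ell_2^2/N^2$. Since $\sum_{\ell\ge\ell_1}(c-1)^{-2\ell}\le\frac43(c-1)^{-2\ell_1}$, Lemma~\ref{lem:entropy} yields Theorem~\ref{thm:uniform}.

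In Theorem~\ref{thm:main}, $\Pr(\kappa'\in\mathcal K)=1-\delta_0\ge1-\delta'$. As $\ell_2\ge3$, the hypothesis $N\ge11\ell_2^{3/2}$ implies $N\ge12\ell_2$, and each of the two error terms in Theorem~\ref{thm:uniform} is at most $1/(2d)$. Finally, $\rho=\min\{1,R\}$ lies in $[1/d,1]$ by \eqref{eq:split}, so
\[
 \alpha(\rho)\le\log(d+1)-\rho\le\log(d+1)-1/d .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}
\begin{proof}
For $\kappa\ge t$, the factor $(1-e^{-a(\kappa-\ell)})^{-1}$ lies in $[1,1+\varepsilon]$. Hence $a|\tilde m_\ell(\kappa)-\tilde m_\ell(\kappa')|\le B$, and Lemma~\ref{lem:entropy} gives the second claim.

From $e^y-1\ge y$ we get $R_0\ge x\ell_2/2=B/4$. If $8R_0<1$, then $B<1/2$ and $3B^2\le8R_0$, so the entropy is at least $\log(d+1)-8R_0\ge\alpha(8R_0)$. Otherwise the first claim holds because $\alpha(1)=-1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:floor}}
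\begin{proof}
With $F$ and $G$ as in Appendix~\ref{app:mean}, evaluated at $\kappa'$,
\[
 m_\ell(\kappa')=\frac{(1-s_\ell)\,\E[(\ell+X)\mathbf 1\{X\le\kappa'-\ell\}]}{(1-s_\ell)F+s_\ell G}.
\]
Put $\sigma_\ell=(c-1)^{-\ell}$. If $a\kappa'\to y\in(0,\infty)$, then $F\to1-e^{-y}$, $G\to1$ and
\[
 am_\ell(\kappa')\to f_\ell(y)\define\frac{(1-\sigma_\ell)\big(1-(1+y)e^{-y}\big)}{1-(1-\sigma_\ell)e^{-y}} .
\]
The function $g=f_{\ell_2}-f_{\ell_1}$ is analytic on $(0,\infty)$. It tends to $0$ at the origin and to $\sigma_{\ell_1}-\sigma_{\ell_2}>0$ at infinity, so it is not constant and its level sets are countable.

By Assumption~\ref{ass:return}, $a\kappa'$ converges in law to a standard exponential variable $Y$. Therefore
\[
 Z_N\define a\big(m_{\ell_2}(\kappa')-m_{\ell_1}(\kappa')\big),
\]
which is defined with probability $1-\delta_0\to1$, converges in law to $g(Y)$. This limit has no atoms, so the distribution functions converge uniformly. Any sequence of deterministic intervals of length $o(1)$ thus contains $Z_N$ with probability $o(1)$.

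By \eqref{eq:W}, $\log\big(W_{\kappa,\kappa'}(\ell_1)/W_{\kappa,\kappa'}(\ell_2)\big)$ equals $Z_N$ plus a deterministic constant. An entropy of $\log(d+1)-o(1)$ forces this log-ratio to be $o(1)$, by Pinsker's inequality. This event has probability $o(1)$, which is eventually less than $1-\delta'$.
\end{proof}

\end{document}
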